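# Regret Optimal Best Arm Identification at the Characteristic Time: Sharp Limits for Pre-determined Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a $K$-armed bandit in which the agent must commit to one arm at a time fixed in advance, err with probability at most $1/T$, and keep its regret over $T$ rounds within the Lai–Robbins bound. Zhang and Ying showed that $\mathcal O(\log T)$ rounds suffice. For algorithms that certify their answer, the Lai–Robbins constant is known to be incompatible with the optimal identification time $T^*(\mu)\log T$ of Garivier and Kaufmann. We prove that with a pre-determined stopping time, plain UCB exploration attains both constants together.

For Gaussian arms with gaps $\Delta_2\le\dots\le\Delta_K$, it identifies the best arm after $(D(\mu)+o(1))\log T$ rounds, where
$$D(\mu)=\frac{8}{\Delta_2^2}+\sum_{a\ge3}\frac{2}{\Delta_a^2}.$$
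This equals $T^*(\mu)$ for two arms and is strictly smaller for three or more. Given a bound $H$ on $T^*(\mu)$, the shortest possible commitment time is $H\log T+\mathcal O(\log\log T)$, with or without the regret requirement. Hence the minimax error exponent of fixed-budget identification with known complexity is exactly $1/H$ for every $K$, and knowing this one number is enough to match the static oracle. For Bernoulli and Poisson arms, KL-UCB keeps the Lai–Robbins regret and identifies the best arm strictly before $T^*(\mu)\log T$ on every instance.

## 1 Introduction

The stochastic multi-armed bandit has two classical sharp constants. Lai and Robbins (1985) found the smallest regret constant, and UCB-type algorithms attain it. Garivier and Kaufmann (2016) found the characteristic time $T^*(\mu)$: identifying the best arm with error probability $\delta$ takes $T^*(\mu)\log(1/\delta)$ samples on average, and their Track-and-Stop algorithm attains this. A trial or an A/B test that ends in a deployment decision is judged on both counts, and its end date is often set before it starts.

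**Regret Optimal Best Arm Identification:** Zhang and Ying (2023) formalized this dual objective as ROBAI. Their algorithm EOCP explores with UCB and then commits to the arm with the largest lower confidence bound. Given a lower bound $\Delta_{\rm lb}$ on the gaps, it commits after about $8K\Delta_{\rm lb}^{-2}\log T$ rounds. They proved that the order $\log T$ is necessary for two arms. This leaves the main quantitative question open: *how much longer must an experiment run because it is required to be regret optimal?*

**Connection to Best Arm Identification:** Existing results suggest that the answer is "much longer". For two arms, the fastest identification strategy doubles the regret (Garivier, Kaufmann and Lattimore, 2016). In general, length and regret trade off along a Pareto frontier (Qin and Russo, 2024). An algorithm that is regret optimal and has error at most $1/T$ on all instances needs $\omega(\log T)$ rounds (Yang, Tan and Jin, 2026).

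A pre-determined stopping time adds a second difficulty, since it makes identification a fixed-budget problem. The usual benchmark there is the static oracle of Glynn and Juneja (2004), which chooses its sampling proportions knowing all the means. For Gaussian arms it needs $T^*(\mu)\log(1/\delta)$ samples. For $K\ge3$, no algorithm matches its error exponent on all instances (Degenne, 2023; Goldberger, 2026). Even when the complexity is known, the explicit upper and lower bounds differ by large constant factors (Audibert, Bubeck and Munos, 2010; Carpentier and Locatelli, 2016).

| Algorithm | Stopping time | Side information | Commitment time$/\log T$ | Regret optimal |
|---|---|---|---|---|
| Track-and-Stop, then commit | adaptive | none | $T^*(\mu)$ | No |
| Yang, Tan and Jin | adaptive | none | unbounded | Yes |
| Static oracle | pre-determined | all of $\mu$ | $T^*(\mu)$ | No |
| EOCP (Zhang and Ying) | pre-determined | $\Delta_2\ge\Delta_{\rm lb}$ | $8K/\Delta_{\rm lb}^2$ | Yes |
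| **Theorem 2** | pre-determined | $D(\mu)\le H$ | $H$ | Yes |
| **Lower bound (Theorem 3)** | pre-determined | $T^*(\mu)\le H$ | $H$ | not required |

*Table 1: Gaussian bandits with error probability $1/T$. Since $D(\mu)\le T^*(\mu)$, Theorem 2 allows $H=T^*(\mu)$.*

**Our Contributions:** We show that with a pre-determined stopping time, regret optimality costs nothing at leading order.

- UCB identifies the best Gaussian arm after $(D(\mu)+o(1))\log T$ rounds (Theorem 1). The bound is non-asymptotic, and the sampling rule knows nothing about the instance. For $K\ge3$ this is strictly faster than the static oracle.
- Committing at that time keeps the regret within the Lai–Robbins bound (Theorem 2).
- Over the instances of complexity at most $H$, no algorithm commits sooner, up to $\mathcal O(\log\log T)$ rounds (Theorem 3). This gives the exact minimax error exponent of fixed-budget identification with known complexity (Corollary 1).
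- For exponential families we obtain an explicit commitment time, which is strictly below $T^*(\mu)\log T$ for Bernoulli and Poisson arms (Theorem 4). We also determine the smallest high-confidence number of sub-optimal pulls of a regret optimal algorithm. For Gaussian arms its constant is exactly $T^*(\mu)$ (Theorem 5).

The algorithm is that of Zhang and Ying with an earlier stopping time. The new ingredient is an analysis in which all arms share one large-deviation budget.

## 2 Preliminaries

**Stochastic Multi-armed Bandits:** There are $K\ge2$ arms and $T$ rounds. The $s$-th pull of arm $a$ returns $W_{a,s}$. These rewards are independent, and those of arm $a$ have law $\nu_a$ with mean $\mu_a$. The laws belong to a known one-parameter natural exponential family with open natural parameter space. Its means form an open interval $I$. We write $\mathsf{KL}(x,y)$ for the divergence between the laws with means $x$ and $y$, extended by continuity when $x$ is an endpoint of $I$. "Gaussian" means unit variance, so that $I=\mathbb R$ and $\mathsf{KL}(x,y)=(x-y)^2/2$.

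The best arm is unique. In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and set $\Delta_a=\mu_1-\mu_a$. Let $N_t(a)$ be the number of pulls of arm $a$ in the first $t$ rounds, and $\bar r_{a,s}$ the average of its first $s$ rewards.

**Regret:** The regret is $\mathsf{Reg}_\mu(T)=\sum_{a\ne1}\Delta_a\mathbb E_\mu[N_T(a)]$. Following Zhang and Ying, an algorithm is *regret optimal* on $\mu$ if
$$\limsup_{T\to\infty}\frac{\mathsf{Reg}_\mu(T)}{\log T}\le\sum_{a\ne1}\frac{\Delta_a}{\mathsf{KL}(\mu_a,\mu_1)}.\tag{1}$$

**Commitment:** The agent fixes $T_c\le T$ before the first round. After round $T_c$ it selects an arm $\hat a$ and plays it until the end. Its error probability is $\mathbb P_\mu(\hat a\ne1)$.

**Characteristic Time:** In homogeneous form, $T^*(\mu)$ is the minimum of $\sum_a n_a$ over $n\in(0,\infty)^K$ such that
$$n_1\mathsf{KL}(\mu_1,x)+n_a\mathsf{KL}(\mu_a,x)\ge1\qquad\text{for all }a\ne1,\ x\in[\mu_a,\mu_1].\tag{2}$$
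For Gaussian arms, (2) reads $1/n_1+1/n_a\le\Delta_a^2/2$. This forces $n_1+n_2\ge8/\Delta_2^2$ and $n_a>2/\Delta_a^2$. It is satisfied by $n_1=4/\Delta_2^2$ and $n_a=4/\Delta_a^2$. Therefore
$$D(\mu)\le T^*(\mu)\le8\sum_{a\ne1}\Delta_a^{-2},\tag{3}$$
and the first inequality is strict when $K\ge3$.

**Problem Formulation:** The agent is told a number $H$ that bounds the complexity of the instance. We seek the smallest $T_c$ for which it can have error probability at most $1/T$, and satisfy (1), on all such instances.

## 3 A Low-Complexity Algorithm

For an exploration level $l$, define
$$U(x,s)=\sup\{y\in I:s\,\mathsf{KL}(x,y)\le l\},\qquad L(x,s)=\inf\{y\in I:s\,\mathsf{KL}(x,y)\le l\}.$$
Write $U_a(s)=U(\bar r_{a,s},s)$ and $L_a(s)=L(\bar r_{a,s},s)$. For Gaussian arms these are $\bar r_{a,s}\pm\sqrt{2l/s}$.

> **Algorithm 1** (EOCP and KL-EOCP of Zhang and Ying, with a free stopping time)
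>
> **Input:** exploration level $l$, stopping time $T_c\ge K$.
>
> 1. Pull every arm once.
> 2. For $t=K+1,\dots,T_c$, pull an arm maximizing $U_a(N_{t-1}(a))$.
> 3. Commit to an arm $\hat a$ maximizing $L_a(N_{T_c}(a))$.

Ties are broken arbitrarily. We say that a sub-optimal arm $j$ *leads at round* $t\ge K$ if $L_j(N_t(j))\ge L_1(N_t(1))$. If no sub-optimal arm leads at round $T_c$, then $\hat a=1$.

## 4 Main Results

The rewards in this section are Gaussian.

### 4.1 Identification Time of UCB Exploration

**Theorem 1.** *Let $l\ge3$. With probability at least*
$$1-8K\,l^4\log^2(eT_c)\,e^{-l},$$
*no sub-optimal arm leads at any round $t$ with $D(\mu)(l+\tfrac12)+K\le t\le T_c$.*

The first term of $D(\mu)$ is the cost of an optimal A/B test between the two best arms. Every other arm is charged only its Lai–Robbins number of pulls.

**Proof Roadmap:** The usual analysis lets every arm deviate by a full confidence width, so that arm $a$ may be pulled $8l/\Delta_a^2$ times. But one full deviation already has probability about $e^{-l}$. The deviations that matter are those whose squared sizes, in units of the confidence width, sum to at most one.

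Suppose arm $j$ leads, with arm 1 underestimated by $p$ widths and arm $j$ overestimated by $q$ widths. Then each of these two arms has been pulled at most about $2l(p+q)^2/\Delta_j^2$ times. Because arm 1 has few pulls, its index has stayed well above $\mu_1$, which suppresses the pulls of the other arms. This suppression pays for all the extra pulls that the remaining budget $1-p^2-q^2$ can cause. The proof is in Appendix B.

### 4.2 Regret Optimality with Pre-determined Stopping Time

**Theorem 2.** *Let*
$$l=\log(KT)+6\log\log(KT)+13,\qquad T_c=\lceil H(l+\tfrac12)\rceil+K,$$
*and suppose $T_c\le T$. On every instance with $D(\mu)\le H$, Algorithm 1 has error probability at most $1/T$, and*
$$\mathsf{Reg}_\mu(T)\le\sum_{a\ne1}\Big(\frac{2l+1}{\Delta_a}+\Delta_a\Big)+\Delta_K.\tag{4}$$
*In particular it is regret optimal. For fixed $H$, moreover,*
$$\limsup_{T\to\infty}\frac{\mathsf{Reg}_\mu(T)}{\log T}\le\sum_{a\ne1}\frac{2\Delta_a}{(\Delta_a+\sqrt{2/H})^2}.\tag{5}$$

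With a known gap bound one may take $H=(2K+4)/\Delta_{\rm lb}^2$, in place of $8K/\Delta_{\rm lb}^2$.

The constant in (5) is strictly below the Lai–Robbins constant. This is possible because the assumption $D(\mu)\le H$ excludes near ties. It gives a first-order explanation of the observation of Zhang and Ying that EOCP has lower regret than UCB.

**Identification versus Certification:** The sampling rule does not use $H$. If it is run with $T_c=T$, then (4) holds on every instance, and Theorem 1 shows that its recommendation is correct from round $(D(\mu)+o(1))\log T$ onward. The data need not show that this round has been reached. The trade-offs recalled in Section 1 are therefore a cost of certifying the answer, and not of finding it.

### 4.3 Fundamental Limits of Sample Complexity until Commitment

Let $\bar\Phi$ be the standard normal tail function.

**Theorem 3.** *Consider any algorithm with a pre-determined stopping time $T_c$, with no constraint on its regret.*

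*(a) Its worst-case error probability over $\{\mu:8\sum_{a\ne1}\Delta_a^{-2}\le H\}$ is at least $\bar\Phi(\sqrt{2T_c/H})$.*

*(b) Fix $\mu$. Suppose its error probability is $\mathcal O(1/T)$ on every instance whose ordered gaps are at least $\Delta_2,\dots,\Delta_K$. Then*
$$\liminf_{T\to\infty}\frac{T_c}{\log T}\ge\max\Big\{\frac8{\Delta_2^2},\ D(\mu)-\frac8{\Delta_2^2}\Big\}.$$

**Corollary 1.** *Fix $K$ and $H$. Let $\mathcal M$ be the class on which any chosen one of the three quantities in (3) is at most $H$.*

*(a) The shortest pre-determined commitment time with error probability at most $1/T$ on $\mathcal M$ is $H\log T+\mathcal O(\log\log T)$, whether or not regret optimality is required.*

*(b) The minimax error probability on $\mathcal M$ with a budget of $t$ samples is $\exp(-t/H+\mathcal O(\log t))$.*

**Sample Optimality:** Corollary 1 is a minimax statement, and its hardest instances have only two competitive arms. Theorem 3(b) covers every other gap profile. Even an algorithm that is given the whole profile as a lower bound can save at most $8/\Delta_2^2$ from the constant $D(\mu)$. This is a vanishing fraction when many arms contribute to $D(\mu)$. We do not claim that $D(\mu)$ is exactly optimal for each profile.

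**Sub-Gaussian Rewards:** For fixed $K$, the constant $D(\mu)$ remains valid for 1-sub-Gaussian rewards (Appendix B.5). For rewards in $[0,1]$, put $h=\Delta_2^{-2}+\sum_{a\ne1}\Delta_a^{-2}$. After rescaling we obtain the error exponent $1/h$. The guarantee of Audibert, Bubeck and Munos (2010) for UCB-E is $1/(18h)$.

## 5 Regret Optimality for General Bandits

Let $B_a=\frac12\min_x\{\mathsf{KL}(x,\mu_1)+\mathsf{KL}(x,\mu_a)\}$ be the Bhattacharyya distance between $\nu_1$ and $\nu_a$. For $n\in(0,\infty)^K$, consider the following conditions on every $a\ne1$:
$$n_a\mathsf{KL}(x,\mu_1)+n_1\mathsf{KL}(x,\mu_a)\ge1\qquad\text{for all }x\in[\mu_a,\mu_1],\tag{6}$$
$$(n_1+n_a)B_a\ge1.\tag{7}$$
Let $T^\circ(\mu)$ be the infimum of $\sum_an_a$ subject to (6). Let $D^\circ(\mu)$ be the infimum subject to both (6) and (7).

Condition (6) is (2) with the divergences reversed and the two weights exchanged. For Gaussian arms (6) is equivalent to (2) and implies (7), so $T^\circ=D^\circ=T^*$.

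**Theorem 4.** *Let $l=\log T+3K\log\log T$ and $T_c=\lceil Hl\rceil+K$. On every instance with $D^\circ(\mu)\le H$, Algorithm 1 is regret optimal. Its error probability is at most $1/T$ once $T$ exceeds a threshold depending only on $K$ and $H$. For Bernoulli and Poisson rewards,*
$$D^\circ(\mu)<T^*(\mu)\qquad\text{for every }\mu.$$

The next theorem explains why a characteristic time appears in the analysis of a regret minimization algorithm. Let $S_T=\sum_{a\ne1}N_T(a)$.

**Theorem 5.** *(a) Run Algorithm 1 with $l=\log T+3K\log\log T$ and $T_c=T$. It is regret optimal on every instance. For large $T$, it has $S_T\le T^\circ(\mu)\,l+K$ with probability at least $1-1/T$.*

*(b) Suppose an algorithm is regret optimal on every instance, and let $c<T^\circ(\mu)$. Then there is $\eta>0$ such that $\mathbb P_\mu(S_T\ge c\log T)\ge T^{-1+\eta}$ for all large $T$.*

For Gaussian arms, $T^*(\mu)\log T$ is thus, to first order, the smallest number of sub-optimal pulls that a regret optimal algorithm can guarantee with probability $1-1/T$.

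**Proof Roadmap:** Condition (6) bounds the pulls of arm $a$ by $n_al$ plus $n_1$ times the large-deviation cost of that arm. These costs sum to at most $l$, so the term $n_1l$ is paid only once. In (2), $n_1$ counts samples of the best arm. Here it is the Lagrange multiplier of the shared budget. The proofs are in Appendix C.

## 6 Numerical Comparison

Table 2 evaluates the constants when all gaps equal $\Delta$. The entries come from the formulas and are not simulations. Here $T^*=2(1+\sqrt{K-1})^2/\Delta^2$. The oracle allocation has $1+1/\sqrt{K-1}$ times the Lai–Robbins regret.

| $K$ | Time: Zhang and Ying | Time: $T^*$ | Time: $D$ | Regret: oracle | Regret: bound (5) |
|---|---|---|---|---|---|
| 2 | 16 | 8 | **8** | 2 | **0.45** |
| 4 | 32 | 14.9 | **12** | 1.58 | **0.51** |
| 10 | 80 | 32 | **24** | 1.33 | **0.61** |
| 100 | 800 | 239.8 | **204** | 1.10 | **0.83** |

*Table 2: Commitment times in units of $\Delta^{-2}\log T$, and regret relative to the Lai–Robbins bound. The last column uses $H=D(\mu)$.*

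## 7 Conclusion

With a pre-determined stopping time, UCB exploration attains the Lai–Robbins regret and the characteristic time together for Gaussian, Bernoulli and Poisson arms. For Gaussian arms its commitment time is minimax optimal up to $\mathcal O(\log\log T)$ rounds. We have not determined the smallest regret constant compatible with a given $H$, nor the exact minimax commitment time outside the Gaussian family. Arms with unequal variances also remain to be treated.

## Appendix A: Related Works

### A.1 Regret Minimization

Sharp Gaussian regret bounds for UCB with a constant exploration level, of the same type as (4), are given by Ren and Zhang (2024). Lemma 1 below is the peeling bound of Garivier and Cappé (2011). Theorem 5(b) changes measure to an instance on which optimality determines the pull counts. Fan and Glynn (2021) used this device to study regret tails.

### A.2 Best Arm Identification

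The sampling rule of Algorithm 1 is also that of UCB-E (Audibert, Bubeck and Munos, 2010). Komiyama, Tsuchiya and Honda (2022) characterize minimax exponents through a limit of optimization problems, without a closed form. Wang, Tzeng and Proutiere (2023) give large-deviation analyses of elimination algorithms.

Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones. When the complexity is known, their conversion preserves the constant in a high-probability bound on the stopping time. The constant $T^*$ concerns the mean stopping time, so it is not obtained in this way.

For two Bernoulli arms, Kaufmann, Cappé and Garivier (2016) observed that a fixed budget can be more efficient than fixed confidence. Theorem 4 gives a comparison of this kind for every $K$. Katz-Samuels and Jamieson (2020) distinguished finding a good arm from verifying it.

Our proof of Theorem 1 bounds the pulls of an arm by the time its index first falls below the smallest index of the best arm, and then uses independence across arms. These ideas come from Jamieson et al. (2014) and Li, Fan and Hong (2025), who use them to prove order optimality.

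### A.3 Regret Minimization with Commitment

Degenne et al. (2019), Qin and Russo (2024), and Yang, Tan and Jin (2026) study the dual objective with adaptive stopping. The pre-determined formulation and Algorithm 1 are due to Zhang and Ying (2023).

## Appendix B: Proofs of Main Results for Gaussian Bandits

### B.1 Concentration Inequalities

Put $\mathsf{KL}^<(x,y)=\mathsf{KL}(x,y)\mathbf 1_{x<y}$ and $\mathsf{KL}^>(x,y)=\mathsf{KL}(x,y)\mathbf 1_{x>y}$. The *deviation costs* are the independent random variables
$$Y_1=\max_{s\le T_c}s\,\mathsf{KL}^<(\bar r_{1,s},\mu_1),\qquad Y_a=\max_{s\le T_c}s\,\mathsf{KL}^>(\bar r_{a,s},\mu_a)\quad(a\ne1).$$
Let $M=e(1+l\log T_c)$. The next two lemmas are proved in Appendix D.

**Lemma 1.** *In any of the exponential families considered, for $l>1$:*

*(a) $\mathbb P(Y_a\ge x)\le Me^{-x}$ for $0<x\le l$, and $\mathbb E\min\{Y_a,l\}\le1+\log M$.*

*(b) $\mathbb E\min\{1,e^{Y_1+Y_j-l}\}\le M^2(1+l+l^2/2)e^{-l}$ for $j\ne1$.*

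*(c) $\mathbb P(\sum_aY_a\ge l)\le M^K(1+l)^{K-1}e^{-l}$.*

**Lemma 2.** *For Gaussian rewards, $a\ne1$ and $g\ge0$, let $\tau_a(g)=\min\{s\ge1:U_a(s)<\mu_1+g\}$. Then*
$$\mathbb E[\tau_a(g)-1]\le\frac{2l+1}{(\Delta_a+g)^2}.$$
*If $0<2\beta\le(\Delta_a+g)^2-\Delta_a^2$, then also*
$$\mathbb E\,e^{\beta(\tau_a(g)-1)}\le e^{\beta(2l+1)/\Delta_a^2}.$$

### B.2 Proof of Theorem 1

Fix $j\ne1$ and let $t_0=D(\mu)(l+\frac12)+K$. Let $E_j$ be the event that $Y_1+Y_j\ge l$ or that $j$ leads at some round in $[t_0,T_c]$. Let $\mathcal G$ be generated by all rewards of arms 1 and $j$. We will show that
$$\mathbb P(E_j\mid\mathcal G)\le\min\{1,e^{Y_1+Y_j-l}\}.\tag{8}$$
For $l\ge3$ we have $1+l+l^2/2\le l^2$ and $M\le e\,l\log(eT_c)$. Lemma 1(b) then gives
$$\mathbb P\Big(\bigcup_{j\ne1}E_j\Big)\le8Kl^4\log^2(eT_c)e^{-l},\tag{9}$$
which proves the theorem.

To prove (8), put
$$p=\sqrt{Y_1/l},\qquad q=\sqrt{Y_j/l},\qquad\rho=1-p^2-q^2.$$
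These are $\mathcal G$-measurable, and we may assume $\rho>0$. Write $b(s)=\sqrt{2l/s}$. For all $s\le T_c$,
$$\bar r_{1,s}\ge\mu_1-p\,b(s),\qquad\bar r_{j,s}\le\mu_j+q\,b(s).$$
Suppose $j$ leads at a round $t\le T_c$.

**Bounding the Pulls of Arms 1 and $j$:** First suppose $N_t(j)>N_t(1)$, and set $s=N_t(j)-1$. When arm $j$ was last pulled, arm 1 had some number $s'\le s$ of pulls. Since $p<1$,
$$\mu_j+(1+q)b(s)\ge U_j(s)\ge U_1(s')\ge\mu_1+(1-p)b(s).$$
Otherwise set $s=N_t(1)$ and $s'=N_t(j)\le s$. Since $q<1$ and $j$ leads,
$$\mu_j-(1-q)b(s)\ge L_j(s')\ge L_1(s)\ge\mu_1-(1+p)b(s).$$
In both cases $\Delta_j\le(p+q)b(s)$, $N_t(1)\le s$ and $N_t(j)\le s+1$. In particular $j$ cannot lead if $p+q=0$, so assume $p+q>0$. We obtain
$$N_t(1)+N_t(j)\le\frac{4l(p+q)^2}{\Delta_j^2}+1.\tag{10}$$

**Bounding the Pulls of the Other Arms:** Up to round $t$, arm 1 has at most $s$ pulls. Its index is therefore at least $\mu_1+(1-p)b(s)\ge\mu_1+g$, where
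$$g=\frac{(1-p)\Delta_2}{p+q}.$$
Hence $N_t(a)\le\tau_a(g)$ for all $a\notin\{1,j\}$. Define
$$z=\frac{6l}{\Delta_2^2}+\frac{2l}{\Delta_j^2}-\frac{4l(p+q)^2}{\Delta_j^2}.$$
We have $t=\sum_aN_t(a)$ and $D(\mu)=6\Delta_2^{-2}+2\sum_{a\ne1}\Delta_a^{-2}$. So if $t\ge t_0$, then (10) implies
$$\sum_{a\notin\{1,j\}}\Big(\tau_a(g)-1-\frac{2l+1}{\Delta_a^2}\Big)\ge z.\tag{11}$$
This event does not depend on $t$.

Take
$$\beta=\frac{\Delta_2^2(1-p^2)}{2(p+q)^2}.$$
It satisfies the condition of Lemma 2, because
$$(\Delta_a+g)^2-\Delta_a^2\ge(\Delta_2+g)^2-\Delta_2^2=\Delta_2^2\,\frac{1-p^2+2q(1-p)}{(p+q)^2}\ge2\beta.\tag{12}$$
Given $\mathcal G$, the numbers $g,\beta,z$ are fixed and the $\tau_a(g)$ in (11) are independent. By Lemma 2 and Markov's inequality, (11) has conditional probability at most $e^{-\beta z}$. This includes $K=2$, where the sum is empty.

**Combining the Bounds:** It remains to show that $\beta z\ge l\rho$. Since $\Delta_j\ge\Delta_2$,
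$$z\ge\frac{2l}{\Delta_2^2}\min\{3,\ 4-2(p+q)^2\}.$$
So it suffices to prove
$$\frac{\rho\,(p+q)^2}{1-p^2}\le\min\{3,\ 4-2(p+q)^2\}.\tag{13}$$
The left side is at most $(p+q)^2\le2$, which gives the first bound. For the second, note that $1-p^2=\rho+q^2$. By Cauchy–Schwarz,
$$(p+q)^2=\big((p-q)+2q\big)^2\le\Big(\frac{(p-q)^2}{\rho}+4\Big)(\rho+q^2).$$
The left side of (13) is thus at most $(p-q)^2+4\rho$, while $4-2(p+q)^2=2(p-q)^2+4\rho$. This proves (13). Since $l\rho=l-Y_1-Y_j$, inequality (8) follows. ∎

### B.3 Proof of Theorem 2

Let $\lambda=\log(KT)\ge\log4$. Then $l/\lambda\le1+6/e+13/\log4\le12.6$ and $\log(eT_c)\le1.23\lambda$. By (9), the event $E=\bigcup_jE_j$ satisfies
$$\mathbb P(E)\le\frac{8\,(12.6)^4(1.23)^2e^{-13}}{T}\le\frac1T.$$
Outside $E$ we have $\hat a=1$ and $Y_1<l$. The index of arm 1 then stays above $\mu_1$, so $N_T(a)\le\tau_a(0)$. The event $E$ contributes at most $T\Delta_K\mathbb P(E)\le\Delta_K$ to the regret. Lemma 2 now gives (4). If $T_c=T$, there is no commitment phase and the same argument applies to every instance.

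For (5), fix $\eta\in(0,1)$ and let $g_T=(1-\eta)\sqrt{2l/T_c}$, which tends to $(1-\eta)\sqrt{2/H}$. On $\{Y_1\le\eta^2l\}$, the index of arm 1 is at least $\mu_1+g_T$ throughout exploration. Since $\tau_a(0)$ is independent of $Y_1$,
$$\mathbb E N_T(a)\le\mathbb E\tau_a(g_T)+\mathbb P(Y_1>\eta^2l)\,\mathbb E\tau_a(0)+1.$$
The middle term tends to zero by Lemmas 1(a) and 2. Apply Lemma 2 to the first term, let $T\to\infty$, and then let $\eta\to0$. ∎

### B.4 Proof of Theorem 3 and Corollary 1

**Part (a):** Take $d>\sqrt{8/H}$ and the two instances $(\pm d/2,\mp d/2,-y,\dots,-y)$. Both belong to the class when $y$ is large.

A reward of the first arm, or a negated reward of the second, has law $\mathcal N(\pm d/2,1)$. The other arms have the same law in both instances. The algorithm can therefore be simulated from $T_c$ independent $\mathcal N(\pm d/2,1)$ variables and auxiliary randomness. By the Neyman–Pearson lemma, one of its two error probabilities is at least $\bar\Phi(d\sqrt{T_c}/2)$. Let $d\downarrow\sqrt{8/H}$.

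**Part (b):** The same construction with $d=\Delta_2$ gives the bound $8/\Delta_2^2$.

For the other bound, let $m$ be $\mu$ with the mean of arm 1 replaced by $\mu_K$. Let $m^{(a)}$ be $m$ with the mean of arm $a$ raised to $\mu_1$. The size of this raise is $d_1=\Delta_K$, or $d_a=\Delta_a$ for $a\ne1$. Every $m^{(a)}$ has ordered gaps at least $\Delta_2,\dots,\Delta_K$.

We use the change-of-measure inequality of Kaufmann, Cappé and Garivier (2016, Lemma 1). For any mean vectors $m,m'$ and any event $F$ determined by round $T_c$, it gives
$$\sum_b\mathbb E_m[N_{T_c}(b)]\,\mathsf{KL}(m_b,m'_b)\ge\mathbb P_m(F)\log\frac1{\mathbb P_{m'}(F)}-\log2.$$
Take $m'=m^{(a)}$ and $F=\{\hat a\ne a\}$, and write $\pi_a=\mathbb P_m(\hat a=a)$. Then
$$\mathbb E_m[N_{T_c}(a)]\ge2d_a^{-2}(1-\pi_a)\log T-\mathcal O(1).$$
Sum over $a$. Since $\sum_a\pi_ad_a^{-2}\le\Delta_2^{-2}$, we get $T_c\ge\sum_{a\ge3}2\Delta_a^{-2}\log T-\mathcal O(1)$. ∎

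**Corollary 1:** By (3), $\mathcal M$ contains the class of Theorem 3(a) and is contained in $\{D\le H\}$. Both lower bounds follow from $\log\bar\Phi(x)=-x^2/2-\log x+\mathcal O(1)$ as $x\to\infty$. The upper bound in (a) is Theorem 2. The upper bound in (b) is Theorem 1 with $T_c=t$ and $l=(t-K)/H-\frac12$. ∎

### B.5 Sub-Gaussian Rewards

Use $(x-y)^2/2$ in place of $\mathsf{KL}(x,y)$ throughout. Lemma 1 still holds (Appendix D). Assume $\sum_aY_a<l$ and that $j$ leads at round $t$, and keep the notation of B.2.

For $a\notin\{1,j\}$ with $s=N_t(a)-1\ge1$, we have $U_a(s)\ge\mu_1+g$. Hence $(\Delta_a+g)\sqrt s\le\sqrt{2l}+\sqrt{2Y_a}$. Cauchy–Schwarz and (12) give $s\le2l/\Delta_a^2+Y_a/\beta$. These $Y_a$ sum to less than $l\rho\le\beta z$. Adding (10) yields $t\le D(\mu)l+K-1$.

So no sub-optimal arm leads from round $D(\mu)l+K$ onward, except with probability at most $M^K(1+l)^{K-1}e^{-l}$.

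## Appendix C: Proofs of Main Results for General Bandits

Let $\theta_y$ be the natural parameter of the law with mean $y$. We use the following standard facts.

- $\mathsf{KL}(\cdot,y)$ is strictly convex and has its minimum, zero, at $y$.
- $\mathsf{KL}(x,y)$ increases continuously and strictly to infinity as $y$ moves from $x$ toward an end of $I$.
- The difference of two divergences is affine in the first argument:
$$\mathsf{KL}(w,y')-\mathsf{KL}(w,y)=\mathsf{KL}(y,y')+(y-w)(\theta_{y'}-\theta_y).\tag{14}$$

If $\tilde x$ is the projection of $x$ onto $[\mu_a,\mu_1]$, the first fact gives
$$\mathsf{KL}^<(x,\mu_1)\ge\mathsf{KL}(\tilde x,\mu_1),\qquad\mathsf{KL}^>(x,\mu_a)\ge\mathsf{KL}(\tilde x,\mu_a).\tag{15}$$

### C.1 Two Lemmas

The first lemma transfers a deviation cost from one arm to a more frequently pulled arm with a higher index.

**Lemma 3.** *Let $y\in I$ and $s'\le s$. If $U(x,s)\ge U(x',s')$ and $s'\mathsf{KL}^<(x',y)<l$, then*
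$$s\,\mathsf{KL}^<(x,y)\le s'\mathsf{KL}^<(x',y).$$
*Likewise, if $L(x,s)\le L(x',s')$ and $s'\mathsf{KL}^>(x',y)<l$, then $s\,\mathsf{KL}^>(x,y)\le s'\mathsf{KL}^>(x',y)$.*

**Proof.** The second statement follows from the first by negating the rewards. For the first, we may assume $x<y$.

Let $u=U(x,s)$. Then $u\in I$ and $s\,\mathsf{KL}(x,u)=l$. The hypotheses give $y<U(x',s')\le u$. Hence $x'<u$ and $s'\mathsf{KL}(x',u)\ge l$. Since $s'\le s$, we get $\mathsf{KL}(x',u)\ge\mathsf{KL}(x,u)$, and so $x'\le x$.

For $w<y$, (14) gives
$$\frac{\mathsf{KL}(w,u)}{\mathsf{KL}(w,y)}=1+\frac{\mathsf{KL}(y,u)}{\mathsf{KL}(w,y)}+(\theta_u-\theta_y)\frac{y-w}{\mathsf{KL}(w,y)}.$$
By convexity of $\mathsf{KL}(\cdot,y)$, the right side is nondecreasing in $w$. Therefore
$$s\,\mathsf{KL}(x,y)=l\,\frac{\mathsf{KL}(x,y)}{\mathsf{KL}(x,u)}\le l\,\frac{\mathsf{KL}(x',y)}{\mathsf{KL}(x',u)}\le s'\mathsf{KL}(x',y).\qquad∎$$

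For $u,v>0$ and $\alpha\in(0,1)$, put $m=\alpha u+(1-\alpha)v$ and
$$J_\alpha(u,v)=\alpha u\log u+(1-\alpha)v\log v-m\log m,$$
$$G_\alpha(u,v)=(1-\alpha)u+\alpha v-u^{1-\alpha}v^\alpha.$$

**Lemma 4.** *If $u\ne v$, then $J_\alpha(u,v)<\min\{G_\alpha(u,v),\,G_{1/2}(u,v)\}$.*

The comparison with $G_{1/2}$ is a form of the two-point logarithmic Sobolev inequality.

**Proof.** By homogeneity take $v=1$. All three functions and their first derivatives in $u$ vanish at $u=1$. Their second derivatives are
$$J_\alpha''=\frac{\alpha(1-\alpha)}{um},\qquad G_\alpha''=\frac{\alpha(1-\alpha)}{u^{1+\alpha}},\qquad G_{1/2}''=\frac1{4u^{3/2}}.$$
The arithmetic–geometric mean inequality gives
$$m\ge u^\alpha\qquad\text{and}\qquad m\ge2\sqrt{\alpha(1-\alpha)u}\ge4\alpha(1-\alpha)\sqrt u.$$
Each lower bound on $m$ is strict except at no more than one value of $u$. Integrating twice from $u=1$ proves the claim. ∎

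### C.2 Proof of Theorem 4

Let $F=\{\sum_aY_a<l\}$. Since $T_c\le T$, Lemma 1(c) gives
$$\mathbb P(F^c)=\mathcal O(\log^{3K-1}T)\,e^{-l}\le1/T$$
for large $T$. We work on $F$, where the index of arm 1 always exceeds $\mu_1$.

**Bounding the Pulls of One Arm:** Let $(n_1,n_a)$ satisfy (6), let $t\le T_c$, and suppose $s=N_t(a)-1\ge1$. At the last pull of arm $a$ we had $U_a(s)>\mu_1$, so $s\,\mathsf{KL}^<(\bar r_{a,s},\mu_1)\le l$. Also $s\,\mathsf{KL}^>(\bar r_{a,s},\mu_a)\le Y_a$. Multiplying (6) by $s$ and using (15), we obtain
$$N_t(a)-1\le n_al+n_1Y_a.\tag{16}$$
This also holds when $N_t(a)=1$.

**Bounding the Error Probability:** Let $n$ satisfy (6) and (7), and suppose $j$ leads at round $t$. Define $s$ and $s'$ in the same two cases as in B.2.

- If $N_t(j)>N_t(1)$, apply the first part of Lemma 3 with $x=\bar r_{j,s}$, $x'=\bar r_{1,s'}$ and $y=\mu_1$.
- Otherwise apply the second part with $x=\bar r_{1,s}$, $x'=\bar r_{j,s'}$ and $y=\mu_j$.

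In each case the lemma gives one of the two inequalities
$$s\,\mathsf{KL}^<(x,\mu_1)\le Y_1,\qquad s\,\mathsf{KL}^>(x,\mu_j)\le Y_j,$$
and the definition of the deviation costs gives the other. By (15), $2sB_j\le Y_1+Y_j$. By (7) and $Y_1+Y_j<l$,
$$N_t(1)+N_t(j)-1\le2s\le n_jl+n_1(Y_1+Y_j).$$
Adding (16) for the other arms,
$$t\le K-1+l\sum_{a\ne1}n_a+n_1\sum_aY_a\le K-1+l\sum_an_a.$$
Taking the infimum over $n$ gives $t\le K-1+D^\circ(\mu)l<T_c$. Hence $\hat a=1$ on $F$.

**Bounding the Regret:** Fix $a\ne1$ and $n_a>1/\mathsf{KL}(\mu_a,\mu_1)$. The first term of (6) exceeds one near $x=\mu_a$, and $\mathsf{KL}(x,\mu_a)$ is bounded away from zero on the rest of the interval. So (6) holds for a large enough $n_1$. By (16) and Lemma 1(a),
$$\mathbb EN_T(a)\le2+n_al+n_1(1+\log M)=(n_a+o(1))\log T.$$
Letting $n_a\downarrow1/\mathsf{KL}(\mu_a,\mu_1)$ gives (1).

**Comparison with the Characteristic Time:** Let $n$ attain the minimum defining $T^*(\mu)$. Fix $a\ne1$ and put $\alpha=n_a/(n_1+n_a)$. For $\gamma\in(0,1)$, let
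$$R_\gamma=\min_x\{\gamma\mathsf{KL}(x,\mu_1)+(1-\gamma)\mathsf{KL}(x,\mu_a)\}=-\log\int(d\nu_1)^\gamma(d\nu_a)^{1-\gamma}.$$
Conditions (6) and (7) say that $(n_1+n_a)R_\gamma\ge1$ for $\gamma=\alpha$ and for $\gamma=\frac12$.

Evaluate (2) at $x=\alpha\mu_a+(1-\alpha)\mu_1$. This gives $(n_1+n_a)J\ge1$, where $J$ is as follows.

- For Poisson arms, $J=J_\alpha(\mu_a,\mu_1)$. Here $R_\gamma=G_\gamma(\mu_a,\mu_1)$.
- For Bernoulli arms, $J=J_\alpha(\mu_a,\mu_1)+J_\alpha(1-\mu_a,1-\mu_1)$. Here $R_\gamma\ge1-e^{-R_\gamma}=G_\gamma(\mu_a,\mu_1)+G_\gamma(1-\mu_a,1-\mu_1)$.

In both families, Lemma 4 gives $R_\alpha>J$ and $R_{1/2}>J$. So $n$ satisfies (6) and (7) with strict slack for every $a$. A slightly smaller multiple of $n$ is then feasible, and $D^\circ(\mu)<T^*(\mu)$. ∎

### C.3 Proof of Theorem 5

**Part (a):** With $T_c=T$, inequality (16) and the regret argument above apply to every instance. Summing (16) over $a\ne1$ gives $S_T\le K-1+l\sum_an_a$ on $F$. Take the infimum over $n$ satisfying (6).

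**Part (b):** We first choose an alternative instance by duality. For $a\ne1$, let $C_a$ be the set of pairs $(s,y)$ with $s>0$ for which some $x\in[\mu_a,\mu_1]$ satisfies
$$s\,\mathsf{KL}(x,\mu_1)\le1,\qquad s\,\mathsf{KL}(x,\mu_a)\le y.$$
Both left sides are jointly convex in $(s,sx)$, so $C_a$ is convex. Let $v$ be the supremum of $\sum_{a\ne1}s_a$ over $(s_a,y_a)\in C_a$ with $\sum_{a\ne1}y_a<1$. It is finite because $2s_aB_a\le1+y_a$.

Slater's condition holds with all $y_a=0$. Lagrange duality therefore gives $n_1\ge0$ such that
$$v=n_1+\sum_{a\ne1}n_a,\qquad n_a:=\sup_{(s,y)\in C_a}(s-n_1y).$$
Taking $s=1/\mathsf{KL}(x,\mu_1)$ and $y=s\,\mathsf{KL}(x,\mu_a)$ shows that (6) holds for $x<\mu_1$. By continuity it also holds at $x=\mu_1$. The two endpoints show that $n_1,n_a>0$. Hence $v\ge T^\circ(\mu)>c$.

Choose feasible pairs with $\sum_{a\ne1}s_a>c$, and corresponding points $x_a$. Decrease each $x_a$ until $s_a\mathsf{KL}(x_a,\mu_1)=1$ or $x_a=\mu_a$. Then $x_a<\mu_1$, and
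$$\sum_{a\ne1}\frac1{\mathsf{KL}(x_a,\mu_1)}>c,\qquad\kappa:=\sum_{a\ne1}\frac{\mathsf{KL}(x_a,\mu_a)}{\mathsf{KL}(x_a,\mu_1)}<1.$$

Now let $\mu'=(\mu_1,x_2,\dots,x_K)$. Lai and Robbins (1985, Theorem 2) show that an algorithm with sub-polynomial regret on every instance satisfies
$$\mathbb P_{\mu'}\Big(N_T(a)\ge\frac{(1-\varepsilon)\log T}{\mathsf{KL}(x_a,\mu_1)}\Big)\to1\qquad\text{for every }\varepsilon>0.$$
Their proof treats each horizon separately, so it applies to algorithms that know $T$. Together with (1) at $\mu'$, this forces $N_T(a)/\log T\to1/\mathsf{KL}(x_a,\mu_1)$ in $\mathbb P_{\mu'}$-probability. In particular $\mathbb P_{\mu'}(S_T\ge c\log T)\to1$.

Let $\Lambda$ be the log-likelihood ratio of $\mu'$ to $\mu$ for the observed rewards. By the strong law of large numbers, $\Lambda/\log T\to\kappa$ in $\mathbb P_{\mu'}$-probability. With $\eta=(1-\kappa)/3$,
$$\mathbb P_\mu(S_T\ge c\log T)\ge T^{-\kappa-\eta}\,\mathbb P_{\mu'}\big(S_T\ge c\log T,\ \Lambda\le(\kappa+\eta)\log T\big)\ge T^{-1+\eta}$$
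for all large $T$. ∎

## Appendix D: Proof of Concentration Inequalities

### D.1 Proof of Lemma 1

We treat $Y_1$; the other arms are symmetric. Let $w\in I$ with $w<\mu_1$. The likelihood ratio of mean $w$ to mean $\mu_1$ is a nonnegative martingale with mean one. It is at least $e^{s\mathsf{KL}(w,\mu_1)}$ when $\bar r_{1,s}\le w$. Ville's inequality therefore gives, for $c>0$ and $s_0\ge1$,
$$\mathbb P\big(\exists s\ge s_0:\ \mathsf{KL}^<(\bar r_{1,s},\mu_1)\ge c\big)\le e^{-s_0c}.$$
Here $w$ is chosen with $\mathsf{KL}(w,\mu_1)=c$. If this $w$ is an endpoint of $I$, take a limit. If no such $w$ exists, the event is null. For sub-Gaussian rewards, the Gaussian likelihood ratio is a supermartingale, and the same bound holds with the quadratic divergence.

Let $\gamma=l/(l-1)$. Since $\log\gamma\ge1/l$, the interval $[1,T_c]$ is covered by at most $1+l\log T_c$ blocks $[\gamma^k,\gamma^{k+1})$. On each block, apply the last display with $s_0=\gamma^k$ and $c=x/\gamma^{k+1}$. For $x\le l$ the resulting bound is $e^{-x/\gamma}\le e^{1-x}$. Summing over the blocks gives $\mathbb P(Y_1\ge x)\le Me^{-x}$.

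Consequently $\min\{Y_a,l\}$ is stochastically dominated by $\log M+\xi_a$, where the $\xi_a$ are independent standard exponential variables. This completes (a). The Gamma tail formula gives, for $r\ge0$,
$$\mathbb P(\xi_1+\dots+\xi_k\ge l-r)\le e^{r-l}\sum_{i<k}\frac{l^i}{i!}.$$
Taking $k=K$ and $r=K\log M$ proves (c). For (b), note that
$$\mathbb E\min\{1,e^{Y_1+Y_j-l}\}=\mathbb P(Y_1+Y_j+\xi\ge l)$$
for an independent standard exponential $\xi$. Then take $k=3$ and $r=2\log M$. ∎

### D.2 Proof of Lemma 2

Let $d=\Delta_a+g$ and $Z\sim\mathcal N(0,1)$. For every integer $s\ge1$,
$$\mathbb P(\tau_a(g)-1\ge s)\le\mathbb P(U_a(s)\ge\mu_1+g)=\mathbb P(\sqrt{2l}+Z\ge d\sqrt s).$$
So $\tau_a(g)-1$ is stochastically dominated by $(\sqrt{2l}+Z)^2/d^2$, whose mean is $(2l+1)/d^2$.

For $2\beta<d^2$, the Gaussian integral and the inequality $\log(1+x)\le x$ give
$$\mathbb E\,e^{\beta(\sqrt{2l}+Z)^2/d^2}=\Big(1+\frac{2\beta}{d^2-2\beta}\Big)^{1/2}\exp\Big(\frac{2l\beta}{d^2-2\beta}\Big)\le\exp\Big(\frac{(2l+1)\beta}{d^2-2\beta}\Big).$$
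The assumption on $\beta$ says that $d^2-2\beta\ge\Delta_a^2$, which finishes the proof. ∎
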